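# A short convergence proof for modified pure adaptive search under a corrected sampling hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** Peng, Wu and Zhu stated that their modified pure adaptive search converges to the global minimal value with probability 1 if the objective has a positive global robust constant and the sampling densities are "good". We show that this statement is false as printed. Its proof uses two properties of the densities that do not follow from the hypotheses. With those two properties assumed, we prove the theorem in a few lines by summing one inequality. The same argument gives convergence, with no robust constant, whenever the probabilities of sampling each nonempty level set have a divergent sum. A second short argument extends the corrected theorem to adaptive sample sizes and reused samples.

**Keywords** Unconstrained global optimization · Random global search · Pure adaptive search · Robust constant · Almost sure convergence

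## 1 Introduction

This paper concerns the computation of

$$c^*=\min_{x\in R^n} f(x), \tag{1.1}$$

where $f:R^n\to R$ is continuous and bounded below. Write $H_c=\{x: f(x)<c\}$. We assume throughout that $H_{f(x_0)}$ is bounded for every $x_0\in R^n$.

Pure random search, due to Brooks [2], attacks (1.1) by sampling from a fixed distribution. Pure adaptive search, analyzed by Zabinsky and Smith [11], samples uniformly from the current level set. For general adaptive sampling, the best value observed tends to $c^*$ if the probabilities of hitting each nonempty level set have a divergent sum. See Solis and Wets [9], and the account of Noonan and Zhigljavsky [5, Sect. 2.2].

The integral level-set method, described by Chew and Zheng [3], updates the level by averaging instead of recording the best value. Peng, Shen and Wu [6] introduced a sampled version, in which $c_{k+1}$ is the sample mean of $\min\{f,c_k\}$. Peng, Wu and Zhu [7] used this update, with cross-entropy smoothing [4], in their modified pure adaptive search (MPAS). Their main result is the following statement, whose terms are defined in Sects. 2 and 3.

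> [7, Theorem 3.3] If $f$ is robust with global robust constant $r>0$, and the density $g_k$ is good with respect to $H_{c_k}$ for all $k>0$, then the MPAS levels $c_k$ tend to $c^*$ with probability 1.

The argument in [7] is the only one known to us. It first bounds a step length from below, then shows that the decrements vanish, and finally derives a contradiction by partitioning the sample at an auxiliary level. It relies on two assertions about the densities, called (A) and (B) below. It also equates the number of samples in a level set with its expectation.

**We do not prove the statement as printed, because it is false.** Example 4.1 satisfies its hypotheses and fails to converge on every run. We prove its full conclusion with (A) and (B) taken as hypotheses (Theorem 3.2), and also under a divergence condition alone (Theorem 3.1). The proof is one inequality summed over $k$, and it uses no result of [7].

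The ingredients are classical. The inequality is the expected-value form of the one-step estimate in [7], and the divergence condition is that of [5, 9]. Summing expected decrements is a standard supermartingale device; see Robbins and Siegmund [8].

Section 2 recalls the robust constant and states (A) and (B). Section 3 gives the method and the convergence proofs. Section 4 contains the counterexamples, and Sect. 5 concludes.

## 2 Robust constant and sampling conditions

Let $\mu$ be Lebesgue measure, let clco denote the closed convex hull, and put $t^+=\max\{t,0\}$.

**Definition 2.1** [12] A set $D$ is *robust* if $\mathrm{cl}\,D=\mathrm{cl}(\mathrm{int}\,D)$. A function is robust if all its level sets are robust.

Since $f$ is continuous, each $H_c$ is open. Hence $f$ is robust, and $\mu(H_c)>0$ for $c>c^*$.

**Definition 2.2** [7] The *robust constant* of $f$ at level $c$ is $R(f,c)=\mu(H_c)/\mu(\mathrm{clco}H_c)$, with value 1 when $H_c$ is empty. A number $r>0$ is a *global robust constant* of $f$ if $R(f,c)\ge r$ for every real $c$.

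In [7], $f$ is also called summable. We read this as locally summable, which is automatic. Indeed, the examples there include strictly convex functions, and for $f\in L^1(R^n)$ the ratio $R(f,c)$ is undefined when $c>0$.

Consider probability densities $g_k$ and levels $f(x_0)=c_0\ge c_1\ge\cdots$. Put

$$\rho_k(a)=\int_{H_a}g_k\,d\mu,\qquad \pi_k(a)=\int_{\mathrm{clco}H_a}g_k\,d\mu. \tag{2.1}$$

**Definition 2.3** [7] The densities are *good*, with constant $p>0$, if $\pi_k(c_k)\ge p$ for all $k\ge1$.

The proof in [7] uses two further properties.

**(A)** $\rho_k(a)=R(f,a)\,\pi_k(a)$ whenever $k\ge1$ and $c^*<a<c_k$.

**(B)** For each $a>c^*$ there is $p_a>0$ such that $\pi_k(a)\ge p_a$ whenever $k\ge 1$ and $c_k>a$.

Property (A) is formula (3.1) of [7], asserted there for an arbitrary density. Property (B) is inferred there from goodness, in (3.8) and after (3.13). Neither step is valid in general, but both are valid in the following situation.

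**Theorem 2.1** *If the densities are good and each $g_k$ is constant on $\mathrm{clco}H_{c_k}$, then (A) and (B) hold.*

*Proof* The constant value $\gamma_k$ is at least $p/\mu(\mathrm{clco}H_{c_0})$. For $c^*<a<c_k$ we have $\rho_k(a)=\gamma_k\mu(H_a)$ and $\pi_k(a)=\gamma_k\mu(\mathrm{clco}H_a)$. This gives (A), and (B) with $p_a=p\,\mu(H_a)/\mu(\mathrm{clco}H_{c_0})$. ∎

## 3 Convergence of random global search

We first recall the method of [7]. Its stopping test is omitted, since the theorem concerns the infinite sequence of levels.

**Algorithm 3.1** (MPAS) Fix $\alpha\in(0.5,0.9)$, $\beta\in(0.8,0.99)$ and a positive integer $q$. Put $\beta_k=\beta-\beta(1-1/k)^q$ for $k\ge1$.

**s0.** Draw $X_0$ and put $c_0=f(X_0)$. Choose a mean vector $u_0$ and a vector $\sigma_0$ of positive standard deviations. Set $k=0$.

**s1.** Take a density $g_k$ with mean $u_k$ and standard deviations $\sigma_k$. Draw from it a set $S_k$ of $N_k\ge1$ independent points, and put

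$$c_{k+1}=\frac1{N_k}\sum_{X\in S_k}\min\{f(X),c_k\}. \tag{3.1}$$

**s2.** Call the points of $S_k\cap H_{c_k}$ *effectual*. Let $m_k$ be their mean and $s_k$ the vector of their empirical standard deviations. Put

$$u_{k+1}=\alpha m_k+(1-\alpha)u_k,\qquad \sigma_{k+1}=\beta_ks_k+(1-\beta_k)\sigma_k. \tag{3.2}$$

Increase $k$ by one and return to s1.

Both $g_k$ and $N_k$ may depend on the history before $S_k$ is drawn. Two cases are left undefined in [7]. We put $\beta_0=\beta$, and we leave $u_k,\sigma_k$ unchanged if no point is effectual. The three theorems below do not use s2, so they do not depend on these conventions.

**Remark 3.1** Remarks 3.1 and 3.2 of [7] describe an implementation that enlarges the sample until the decrease is accepted, and that reuses earlier points. We cover it by the following *adaptive variant*. Iteration $k$ draws fresh points from $g_k$ until some stopping rule ends it, after at least one and finitely many draws. The set $S_k$ consists of all these points and any selection of earlier ones, and $N_k=|S_k|$.

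In either version, (3.1) gives $c^*\le c_{k+1}\le c_k$. Hence $c_k$ decreases to a random limit $\bar c\ge c^*$.

**Theorem 3.1** *For Algorithm 3.1 and any $a>c^*$, with probability 1 either $\bar c\le a$ or $\sum_k\rho_k(a)<\infty$. Consequently, $c_k\to c^*$ on almost every run for which*

$$\sum_k\rho_k(a)=\infty\quad\text{for all }a>c^*. \tag{3.3}$$

*Proof* Condition on $X_0$, so that $c_0$ is a constant. By (3.1),

$$c_k-c_{k+1}=\frac1{N_k}\sum_{X\in S_k}\big(c_k-f(X)\big)^+\ \ge\ (c_k-a)^+\,\frac{|S_k\cap H_a|}{N_k}. \tag{3.4}$$

Given the history before $S_k$ is drawn, the last fraction has mean $\rho_k(a)$. Taking expectations, using $c_k\ge\bar c$ and summing over $k$, we obtain

$$E\sum_k(\bar c-a)^+\rho_k(a)\ \le\ c_0-c^*<\infty .$$

The sum is therefore finite with probability 1, which is the first assertion. Applying it to all rational $a>c^*$ gives the second. ∎

The corrected form of [7, Theorem 3.3] follows at once.

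**Theorem 3.2** *Suppose that $f$ has global robust constant $r>0$, and that (A) and (B) hold with probability 1. The constants $p_a$ may depend on the run. Then the levels of Algorithm 3.1 converge to $c^*$ with probability 1.*

*Proof* If $\bar c>a>c^*$, then $\rho_k(a)\ge rp_a>0$ for all $k\ge1$, so $\sum_k\rho_k(a)=\infty$. By Theorem 3.1, $P(\bar c>a)=0$. Let $a\downarrow c^*$. ∎

**Remark 3.2** Condition (3.3) holds for normal densities with independent coordinates whenever the standard deviations stay bounded away from zero. Indeed, all effectual points lie in the bounded set $H_{c_0}$, so $u_k$ and $\sigma_k$ are bounded by (3.2). The densities then have a common positive lower bound on any fixed ball in $H_a$.

**Remark 3.3** If $N_k\le N$ for all $k$, then (3.3) is also necessary for convergence, on almost every run that does not reach $c^*$ in finitely many steps. We use Lévy's conditional Borel–Cantelli lemma [10, Sect. 12.15]: for an adapted sequence of events, almost surely only finitely many occur if their conditional probabilities given the past have a finite sum. The conditional probability that $S_k$ meets $H_a$ is at most $N\rho_k(a)$. So if $\sum_k\rho_k(a)<\infty$, the samples avoid $H_a$ from some iteration $K$ on. Then (3.1) gives $\bar c\ge\min\{c_K,a\}>c^*$.

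The adaptive variant is not treated by the proof in [7]. It needs a separate argument, because the fraction in (3.4) need no longer have mean $\rho_k(a)$. We combine a Chernoff-type bound with the tail estimate familiar from the Abel–Dini theorem.

**Theorem 3.3** *For the adaptive variant and any $a>c^*$, with probability 1 either $\bar c\le a$ or $\inf_{k\ge1}\rho_k(a)=0$. In particular, Theorem 3.2 holds for this variant.*

*Proof* Fix a rational $\delta\in(0,1)$, and list all fresh points in the order drawn. Mark a point if it lies in $H_a$, or if it is drawn in an iteration with $\rho_k(a)<\delta$. Given the past, each point is marked with probability at least $\delta$. Hence the number $M(j)$ of marks among the first $j$ points satisfies $E\,2^{-M(j)}\le(1-\delta/2)^j\le e^{-\delta j/2}$, and

$$E\sum_j2^{\delta j/2-M(j)}\le\sum_j(2/e)^{\delta j/2}<\infty .$$

So with probability 1, $M(j)\ge\delta j/2$ for all large $j$.

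Suppose that such a run has $\bar c>a$ and $\rho_k(a)\ge\delta$ for all $k\ge1$. Let $T_k$ be the number of points drawn in iterations $0,\dots,k$. For $1\le k\le L$ we have $N_k\le T_L$ and $|S_k\cap H_a|\ge M(T_k)-M(T_{k-1})$. Summing (3.4) over $K<k\le L$ gives

$$c_{K+1}-\bar c\ \ge\ (\bar c-a)\,\frac{M(T_L)-M(T_K)}{T_L}.$$

Letting $L\to\infty$ yields $c_{K+1}-\bar c\ge(\bar c-a)\delta/2$ for every $K$, which contradicts $c_K\to\bar c$. Taking all rational $\delta$ proves the first assertion. The second follows from $\rho_k(a)\ge rp_a$, as before. ∎

## 4 Counterexamples

Algorithm 3.1 and Theorem 3.3 of [7] prescribe the mean and variance of $g_k$, but not its family. In both examples below, $n=1$ and $g_k$ is uniform on $[u_k-w_k,u_k+w_k]$, where $w_k=\sqrt3\,\sigma_k$.

**Example 4.1** *The printed theorem is false, even if (B) is added.* Let

$$f(x)=\min\{|x|,\ \mathrm{dist}(x,D)-1\},\qquad D=[-6,-5]\cup[5,6].$$

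This function is continuous, has bounded level sets, and has $c^*=-1$. For $c>-1$,

$$\mathrm{clco}H_c=[-7-c,\,7+c],\qquad H_c\supset\{x:5\le|x|<7+c\}.$$

Thus $R(f,c)\ge(c+2)/(c+7)\ge1/6$, and $r=1/6$ is a global robust constant.

Take $u_0=0$ and $w_0=1$, and draw $X_0$ from $g_0$. The sample sizes and $\alpha,\beta,q$ are arbitrary. We claim that, for all $k$,

$$0\le c_k\le1,\qquad |u_k|\le1,\qquad 0<\sigma_k\le1. \tag{4.1}$$

This is clear for $k=0$. If it holds up to $k$, then all points drawn through iteration $k$ lie in $[-3,3]$, where $f(x)\ge\min\{|x|,1\}$. Hence $c_{k+1}\ge0$, and every effectual point lies in $(-1,1)$. If there are such points, then $|m_k|\le1$ and $s_k\le1$, so (3.2) gives (4.1) for $k+1$. Otherwise the parameters are unchanged. This proves the claim.

For every $a>-1$, the set $\mathrm{clco}H_a$ contains $[-6,6]$, so $\pi_k(a)=1$. The densities are therefore good with $p=1$, and (B) holds with $p_a=1$. Nevertheless, $c_k\ge0>c^*$ on every run. The same induction applies to the adaptive variant, whatever the acceptance rule.

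**Example 4.2** *In the adaptive variant, goodness and (A) together do not suffice.* The mechanism is stalling on a slope as the variance shrinks, which is known for estimation-of-distribution algorithms; see Bosman and Grahl [1].

Let $f(x)=|x|$. Its level sets are intervals, so $r=1$ and (A) holds for every density. Take $\alpha=7/8$, $\beta=5/6$, $q=5$ and $u_0=2$, and draw $X_0$ from $[2,3]$. In each iteration, draw points until the first effectual one appears. That point is $m_k$, and $s_k=0$, so

$$w_{k+1}=(1-\beta_k)w_k\ge w_k/6 .$$

Since $k\beta_k\to25/6>1$, Raabe's test shows that $\sum_kw_k$ converges. Choose $w_0$ so that the sum is 1. We claim that

$$u_k-w_k\ge1,\qquad c_k\ge u_k-\tfrac34w_k. \tag{4.2}$$

Both inequalities hold for $k=0$. If they hold up to $k$, the lowest eighth of the support of $g_k$ lies in $H_{c_k}$, so iteration $k$ ends with probability 1. From $u_{j+1}\ge u_j-w_j$ we get $u_{k+1}-w_{k+1}\ge2-\sum_jw_j=1$. Also $c_{k+1}\ge m_k$, so

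$$c_{k+1}-u_{k+1}\ge(1-\alpha)(m_k-u_k)\ge-\tfrac18w_k\ge-\tfrac34w_{k+1}.$$

This proves (4.2). The densities are thus good with $p=1/8$, but $c_k\ge1>c^*=0$ for all $k$. The argument is unchanged if the ineffectual draws are rejected, so that $N_k=1$.

**Remark 4.1** The experiments in [7] use normal densities. For these, Algorithm 3.1 with a fixed sample size $N\ge2$ and $c_0>c^*$ admits no deterministic $p>0$ for which goodness holds with probability 1. The printed theorem, read with such a $p$, is therefore vacuous in that case.

To prove this, fix $p>0$. Let $x^*$ be a minimizer with the largest first coordinate. Choose $y\in H_{c_0}$ with $y_1>x_1^*$, and choose $b$ with $x_1^*<b<\alpha x_1^*+(1-\alpha)y_1$. By compactness, $H_c\subset\{x:x_1<b\}$ for all $c$ close to $c^*$.

Suppose that each of $S_0,\dots,S_{K-1}$ has one point at $y$ and the others outside $\mathrm{cl}H_{c_0}$, and that all points of $S_K$ equal $x^*$. The point $y$ stays effectual, because $c_{k+1}-f(y)=(1-1/N)(c_k-f(y))>0$ for $k<K$. All the $s_k$ vanish, and $c_{K+1}=c^*$. As $K\to\infty$, we have $u_{K+1}\to\alpha x^*+(1-\alpha)y$, and $\sigma_{K+1}\to0$ because $\sum_k\beta_k=\infty$. So for a large $K$, the density $g_{K+1}$ gives mass less than $p$ to $\{x:x_1\le b\}$.

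Small perturbations of these finitely many points do not change which of them are effectual, so $c_{K+1}$, $u_{K+1}$ and $\sigma_{K+1}$ vary continuously. Such perturbations have positive probability, and they give $\pi_{K+1}(c_{K+1})<p$.

## 5 Conclusions

A positive global robust constant and good densities do not force the MPAS method to converge, because mass in the convex hull of a level set may miss the level set itself. With the two sampling properties used in [7] made into hypotheses, convergence follows by summing the expected decrements. It also holds with adaptive sample sizes and reused samples. The robust constant serves only to give the bound $\rho_k(a)\ge rp_a$, and for Algorithm 3.1 the divergence condition (3.3) can replace that bound.
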